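# CONSTRAINT QUALIFICATIONS AND NONISOLATED SOLUTIONS FOR LIPSCHITZ EQUATIONS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inequality constraints with a Lipschitz mapping are studied under the no nonzero abnormal multiplier constraint qualification. For smooth mappings and polyhedral sets this condition makes the solution locally unique. It is shown that for Lipschitz mappings it does not even make the solutions isolated. For every $m\ge3$ and $s<m$, a Lipschitz mapping of $R^m$ into itself is constructed which satisfies the condition everywhere and is globally metrically regular, although its zero set has Hausdorff dimension greater than $s$. Hence Lipschitz quotient mappings of $R^m$, $m\ge 3$, need not be discrete, which answers a question of Gromov and of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman. Applications to variational inequality constraints over convex sets with nonempty interior are given.

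**Key words.** variational inequality constraints, constraint qualifications, metric regularity, isolated solutions, Lipschitz quotient mappings, nonsmooth analysis

**AMS subject classifications.** 49J53, 90C33, 26B10, 57Q99

## 1. Introduction.

An optimization problem with variational inequality constraints has the form

$$\text{(OPVIC)}\qquad \text{minimize } f(x,y)\quad\text{s.t.}\quad y\in\Omega,\ \ \langle F(x,y),y-z\rangle\le0\quad\forall z\in\Omega,$$

where $\Omega\subset R^m$ is closed and convex and $F$ is Lipschitz. Our concern is the constraint for a fixed value of $x$. We therefore suppress $x$ and consider the solution map

$$\Sigma(q):=\{y\in R^m: q\in F(y)+N(y,\Omega)\}$$

of a system with as many equations as unknowns. The *no nonzero abnormal multiplier constraint qualification* holds at $y\in\Sigma(q)$ if

$$\text{(NNAMCQ)}\qquad 0\in\partial\langle F,\eta\rangle(y)+D^*N_\Omega(y,q-F(y))(\eta)\ \Longrightarrow\ \eta=0 .$$

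Ye [18] showed that, with no smoothness of $F$, this condition yields Kuhn–Tucker type necessary conditions and the pseudo-Lipschitz continuity of $\Sigma$. For $F\in C^1$ it follows from strong regularity [18, Theorem 4.7].

Much is known about the converse. If $F\in C^1$, then (NNAMCQ) implies strong regularity when $\Omega$ is polyhedral (Dontchev and Rockafellar [3]) and, more generally, when $\Omega$ is $C^2$-cone reducible (Ma and Sun [10]). For other convex sets $\Sigma$ may have several branches [10]. Ouyang and Milzarek [12] decide when such branching occurs for definable prox-regular subdifferentials. In all these results the solutions are at least isolated. Fusek [5] proved that a metrically regular Lipschitz mapping of $R^m$ into itself has isolated zeros if it is directionally differentiable; see also Klatte and Kummer [9]. As far as we know, it has been open whether directional differentiability can be dropped.

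The same question has been asked in geometry. A Lipschitz mapping which is globally metrically regular is called a *Lipschitz quotient mapping*. Gromov [6] and Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [1] asked whether such a mapping from $R^m$ to $R^m$ must have discrete fibers. It does for $m\le2$ [1, 8], and in all dimensions when the Lipschitz and covering constants are close enough [11]. Open mappings that are not discrete exist for $m\ge3$ [17], but the constructions give no Lipschitz bounds. Csörnyei [2] constructed a Lipschitz quotient mapping from $R^3$ onto $R^2$ with a fiber that contains a plane.

The purpose of this paper is to answer the question in the negative for all $m\ge3$. We show that for every $s<m$ there are a Lipschitz mapping $F:R^m\to R^m$, equal to the identity outside a cube, and a constant $c>0$ such that

$$|\xi|\ge c|\eta|\quad\forall\,\xi\in\partial\langle F,\eta\rangle(y),\qquad d(y,F^{-1}(q))\le c^{-1}|F(y)-q|$$

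for all $y,\eta,q$, while $F^{-1}(0)$ has Hausdorff dimension greater than $s$. Dimension $m$ itself cannot occur, so the result is sharp in both $m$ and $s$.

The construction starts from a *fold*, which is the typical place where (NNAMCQ) fails. We surround the fold with thin fingers that bend back across its image. One step replaces these fingers by much finer ones, at the cost of many new small folds, each with fingers of its own. The new folds are returned to their exact standard shape after every step, so the constants do not deteriorate. In the limit every fold is still present, but every fold has sheets passing across it at all scales. Sewing sheets along slits is a classical device for branched coverings, and elaborate constructions of that kind are due to Rickman [14] and to Drasin and Pankka [4]. The use of thin trees, which can pass one another in three dimensions, is in the spirit of [2].

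The paper is arranged as follows. Section 2 collects tools from nonsmooth analysis and piecewise linear topology. In section 3 we construct the basic step. In section 4 we iterate it and prove the main theorem. Section 5 contains the applications to (OPVIC).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $B(x,r)$ for the closed Euclidean ball. Cubes are closed and have edges parallel to the axes. PL means piecewise linear. For a set or a manifold $K$, $\partial K$ denotes its boundary.

## 2. Preliminaries.

For a Lipschitz function $h$, $\partial h(y)$ is the set of limits of regular subgradients at points tending to $y$. The symbol $D^*N_\Omega$ denotes the coderivative of the normal cone map; see [15, 18]. At interior points of $\Omega$ this coderivative is $\{0\}$.

DEFINITION 2.1. *A mapping $F:R^m\to R^m$ is $c$-steep at $y$ if for every unit vector $\eta$*

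$$\limsup_{y'\to y}\frac{\langle\eta,F(y')-F(y)\rangle}{|y'-y|}\ge c .$$

The next result is a form of the known criteria for metric regularity [15, Chapter 9].

PROPOSITION 2.2. *Let $F:R^m\to R^m$ be Lipschitz and $c>0$. Then $F$ is $c$-steep at every point if and only if*

$$d(y,F^{-1}(q))\le c^{-1}|F(y)-q|\qquad\forall y,q. \tag{2.1}$$

*In that case $|\xi|\ge c|\eta|$ for all $y,\eta$ and all $\xi\in\partial\langle F,\eta\rangle(y)$.*

*Proof.* Let $F$ be $c$-steep everywhere and $0<c'<c$. Let $y'$ minimize $|F(\cdot)-q|+c'|\cdot-y|$. If $F(y')\ne q$, then steepness at $y'$ in the direction of $q-F(y')$ gives a smaller value. Hence $F(y')=q$ and $c'|y'-y|\le|F(y)-q|$, which proves (2.1). For the converse, apply (2.1) to $q=F(y)+\tau\eta$ and let $\tau\downarrow0$.

Finally let $|\eta|=1$. Steepness in the direction $-\eta$ shows that every regular subgradient of $\langle F,\eta\rangle$ has norm at least $c$. This bound passes to limits. □

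Suppose that $F$ is PL and open near $y$, and that the inverses of its linear pieces have norm at most $L$. The images of the simplices containing $y$ cover a neighborhood of $F(y)$. Hence for each unit vector $\eta$ and all small $\tau>0$ there is $y_\tau$ with

$$F(y_\tau)=F(y)+\tau\eta,\qquad |y_\tau-y|\le L\tau. \tag{2.2}$$

LEMMA 2.3. *Let $u$ be $L$-Lipschitz on $R^m$. Let $v$ be continuous, equal to $u$ outside an open set $U$, and locally $L$-Lipschitz in $U$. Then $v$ is $L$-Lipschitz.*

*Proof.* On a segment that leaves $U$, use the bound for $u$ between the first and the last point outside $U$. Use the local bound for $v$ on the two remaining parts. A segment inside $U$ needs only the local bound. □

We use regular neighborhoods, general position, and the following facts from [16, Chapters 1 and 3].

PROPOSITION 2.4. (i) *A PL homeomorphism between the boundaries of two PL balls extends to a PL homeomorphism of the balls.*

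(ii) *Let $h_1,\dots,h_k$ and $h_1',\dots,h_k'$ be orientation preserving PL embeddings of an $m$-ball in a connected open subset $U$ of $R^m$, $m\ge2$. Suppose that the images within each family are disjoint. Then some PL homeomorphism $H$ with compact support in $U$ satisfies $Hh_i=h_i'$ for all $i$.*

(iii) *Let $h,h'$ be PL embeddings of a 3-ball $K$ in a PL 3-ball $V$. Suppose that $h^{-1}(\partial V)=h'^{-1}(\partial V)$ is a disc in $\partial K$ on which $h=h'$. Then some PL homeomorphism $H$ of $V$, equal to the identity on $\partial V$, satisfies $Hh=h'$.*

Part (ii) is the disc theorem, applied to one ball after another. Part (iii) follows from (i), since the closures of $V\setminus h(K)$ and $V\setminus h'(K)$ are balls.

## 3. Blocks and the substitution rule.

In this section $m=3$ and $Q=[-1,1]^3$. Distances and radii of cubes refer to the maximum norm, and the *depth* of a point $x$ is $1-\|x\|$.

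Five parameters $J,\theta,\delta,\Lambda,\varepsilon$ will be fixed in this order. Here $J$ is an integer, $\Lambda$ is a large power of $2$, and $\theta,\delta,\varepsilon$ are small powers of $1/2$. We assume throughout that $\delta\le1/64$ and that $\varepsilon$ is small in terms of the other four parameters. A constant is *absolute* if it depends on none of the five. Two quantities are *comparable* if their ratio lies between positive absolute constants.

For $\sigma=\pm1$ let $\Gamma_\sigma$ be the polygonal arc with vertices $(-\sigma/4,0,0)$, $(-\sigma/4,0,1/4)$, $(-\sigma/8,0,1/4)$. Put

$$T_\sigma:=\{x: d(x,\Gamma_\sigma)\le\delta,\ x_3\ge0,\ \sigma x_1\le-1/8\},\qquad E_\sigma:=\{x\in8Q:\sigma x_1\ge-1/8\}.$$

The PL ball $T_\sigma\cup E_\sigma$ is a *finger*, with *tube* $T_\sigma$ and *box* $E_\sigma$. Its *foot* is $T_\sigma\cap\{x_3=0\}$ and its *root* is $T_\sigma\cap\{x_3\le2\delta\}$.

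DEFINITION 3.1. *Let $t\le\varepsilon$ be a power of $1/2$, and let $A(t):=\{x:1-t\le\|x\|\le1\}$. A site is a point of $tZ^3$ in the relative interior of a face of $(1-t)Q$. At each site choose local coordinates with that origin and with unit $t$, with axes parallel to the standard ones, and with third axis along the inner normal. Place the two fingers there.*

*The block $G(t)$ is obtained from the disjoint union of a copy of $Q$ (the core), the set $A(t)$ (the collar), and all the fingers. The core is glued to the collar along $\partial Q$ (the fold), and each finger is glued to the collar along its foot. The mapping $g:G(t)\to R^3$ is the inclusion on each of these parts.*

The boxes overlap in $R^3$, but in $G(t)$ they are disjoint. The block is a PL ball, and $g$ is a local homeomorphism at all interior points off the fold. Every point of the collar is within $2t$ of a site. We write $P(t)$ for the union of the collar and the fingers.

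We next embed the blocks in $R^3$. For each $\sigma$ fix a PL homeomorphism of the finger onto its root which is the identity on the foot. After a small perturbation we may assume that it has rational data. Let $\pi:P(t)\to R^3$ be the identity on the collar and this homeomorphism, in local coordinates, on each finger. For $x$ of depth $d\in[0,2\varepsilon]$ put

$$\psi(x)_i:=x_i+(\Lambda+1)\,\mathrm{sgn}(x_i)\max\{0,\,2d-1+|x_i|\}.$$

The PL mapping $\psi$ fixes $\partial Q$, reverses orientation, and maps $\{\|x\|=1-d\}$ homeomorphically onto $\{\|x\|=1+\Lambda d\}$.

Let $t_j:=\varepsilon^{j+1}$ for $j\ge0$. Define $\varphi_j:G(t_j)\to R^3$ to be the identity on the core and $\psi\circ\pi$ on $P(t_j)$, and put

$$K_j:=\varphi_j(G(t_j)),\qquad u_j:=g\circ\varphi_j^{-1}.$$

Then $u_j$ is the identity on $Q$, and

$$(1+\Lambda t_j)Q\subset K_j\subset(1+2\Lambda t_j)Q\subset2Q. \tag{3.1}$$

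To start the iteration we need one more index, $j=*$. Put $t_*:=1$, $K_*:=\Lambda_*Q$, and $u_*(x):=-x/\Lambda_*$, where $\Lambda_*$ is large.

PROPOSITION 3.2 (substitution rule). *The parameters and a constant $L\ge1$ can be chosen so that the following holds for every $j\in\{*,0,1,\dots\}$. There are a continuous mapping $v_j:K_j\to R^3$ and countably many sets*

$$K^b=a_b+r_bK_0,\qquad Q_b=z_b+r_bQ,\qquad 0<r_b\le5t_j,$$

*with the properties below. Statements about $K_{j+1}$ and about the core $Q$ of $K_j$ are omitted when $j=*$.*

(a) *The sets $K^b$ and $K_{j+1}$ are pairwise disjoint and form a locally finite family in $\mathrm{int}K_j$. Moreover $v_j=u_j$ on $\partial K_j$, $v_j=u_{j+1}$ on $K_{j+1}$, and*
$$v_j(a_b+r_bx)=z_b+r_bu_0(x)\qquad\forall x\in K_0 .$$

(b) *In $\mathrm{int}K_j$ the mapping $v_j$ is locally PL. Its linear pieces and their inverses have norm at most $L$. It is open away from the folds $\partial Q$ and $a_b+r_b\partial Q$.*

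(c) *If $j\ne*$, then $v_j(K_j)$ and all the cubes $z_b+(1+10\varepsilon)r_bQ$ lie in $(1+10t_j)Q$.*

(d) *Let $x\in\mathrm{int}K_j$ be outside the interior of the core, and let $\rho=d(x,\partial K_j)$. Then for some $b$ we have $B(u_j(x),\rho/L)\subset Q_b$ and $K^b\subset B(x,L\rho)$.*

(e) *For every $b$ and $y\in\partial Q_b$ there is $b'$ with $B(y,40\varepsilon r_b)\subset Q_{b'}$ and $K^{b'}\subset B(a_b,Lr_b)$.*

*Proof.* Let $j\ge0$; the case $j=*$ is treated at the end. Write $t=t_j$, $t'=\varepsilon t$, $G=G(t)$, and $P=P(t)$. Give $P$ the path metric induced by $g$, and let $X$ be $P$ without the fold and without $\partial G$. Then $g$ is a local isometry on $X$.

*Step 1. Cells and bubbles.* A dyadic cube in $P$ is a set that $g$ maps isometrically onto a dyadic cube. Thus $P$ is a union of dyadic cubes of side $\delta t$. The *Whitney cubes* are the maximal dyadic cubes $W\subset P$ whose side satisfies

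$$\ell(W)\le\min\{t/64,\ d(W,\partial G)/4\}.$$

They tile $P\setminus\partial G$. By maximality, $d(W,\partial G)<9\ell(W)$ whenever $\ell(W)<t/64$. Hence the sides of touching Whitney cubes differ by a factor of at most $2$, and a Whitney cube containing $p$ has side comparable to $d(p,\partial G)$.

We introduce two kinds of *cells*.

- Each Whitney cube $W$ that misses the fold gives a cell with the same center and with radius $r=0.6\,\ell(W)$.
- Each site gives a cell centered at that site with radius $r=4t$.

Each cell carries $J$ indices $b$, called *bubbles*, with radii $r_b=(1+i/(10J))r$, $i=1,\dots,J$. The point $z_b$ is the image under $g$ of the center of the cell. This defines the cubes $Q_b$.

Every $p\in P\setminus\partial G$ is *served* by a cell, as follows. Take a Whitney cube containing $p$. If this cube misses the fold, use its cell. Otherwise use the cell of a site within $2t$ of $p$. For each bubble $b$ of the serving cell,

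$$g(p)\in Q_b,\qquad d(g(p),\partial Q_b)\ge r_b/10,\qquad r_b\text{ is comparable to }d(p,\partial G). \tag{3.2}$$

Points near $\partial Q_b$ can be *lifted* to $X$. For the cell of $W$, lift them to the concentric cube $1.4W$. This cube lies in $X$ and meets only Whitney cubes touching $W$. If it meets the collar, its points there have depth at least $t/80$. For the cell of a site, lift a point to the box $E_\sigma$ of that site, where $\sigma$ is the sign of the first local coordinate of the point. The lift is then at distance at least $t/8$ from the boundary of the box. In both cases the distance of the lift from $\partial G$ is comparable to $r_b$.

*A convention on choices.* The graph of touching Whitney cubes has bounded degree. Consider the cubes within a fixed graph distance of a given cube $W$, together with the sites, the fold, and the restrictions of $g$ and $\varphi_j$. Rescale by $\ell(W)$ and disregard translations. Then only finitely many configurations occur, for all $W$ and all $j$ together. Indeed, the cubes are dyadic with bounded ratios of sides, and $\varphi_j$ has finitely many linear parts. Its affine pieces are bounded by planes $\langle\nu,x\rangle\in(t/k)Z$, where the integer $k$ is fixed and $\nu$ ranges over a fixed finite set of integer vectors. Such planes meet dyadic cubes of side at most $t$ in finitely many relative positions.

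Every object chosen below lies within a bounded graph distance of the cell to which it belongs. The conditions on it involve only objects within a bounded graph distance. These bounds may depend on the parameters, but not on $j$ or on the cell. In each step we color the cells with finitely many colors so that cells of one color do not interact. We treat one color at a time and make the same choice in equal configurations. After every step there are then still only finitely many configurations. In particular, all the PL homeomorphisms chosen below have a common bound on their linear pieces and on the inverses of these.

*Step 2. Hosts and gates.* For each bubble $b$ let $G_b$ be a copy of $G(\varepsilon)$, mapped to $R^3$ by $z_b+r_bg$. We have to find room for the fingers of all the $G_b$, which have unit $\varepsilon r_b$. We also need room for the fingers of $G(t')$, which have unit $t'$ and are called *new*.

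The *frame* and the *double frame* of a finger are the cubes about its site with radii $10$ and $20$ units. The double frame of a finger of $G_b$ lies within $21\varepsilon r_b$ of $\partial Q_b$. We lift it isometrically to $X$ by lifting its center as in Step 1. The site of a new finger already lies in the collar of $G$. So the site of every finger is now a point of $X$, and we choose a cell that serves it. By (3.2), the double frame lies well inside each cube $Q_b$ of that cell, and the unit of the finger is comparable to $\varepsilon r_b$.

Two fingers of bubbles *conflict* if their lifted double frames meet. Two new fingers conflict if their double frames meet in $R^3$. Double frames of new fingers have depth at most $21t'$, so they miss all lifted double frames in the collar.

Conflicting fingers have comparable units, and the fingers that conflict with a given one come from an absolutely bounded number of cells. The boundaries of the cubes $Q_b$ of one cell are at least $r/(10J)$ apart. Since $\varepsilon$ is small in terms of $J$, at most one bubble of each cell contributes. Hence each finger has at most $\Delta$ conflicts, where $\Delta$ is *absolute*.

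We take $J:=\Delta+1$. By greedy coloring, we assign to each finger one bubble of its serving cell, called its *host*, so that conflicting fingers have different hosts. The fingers with a given host then have disjoint double frames in $R^3$. This is because $g$ is injective on each cube $1.4W$ and on the collar.

Next choose for each finger a height $h\in[1/16,1/8]\cap\theta Z$. Its *gate* is the cube of radius $\delta$ about $(-\sigma/4,0,h)$ in local coordinates, regarded as a subset of $X$. We require that the concentric cubes of radius $\theta$ units be pairwise disjoint in $X$. Each conflicting finger excludes an absolutely bounded number of heights. So a greedy choice succeeds once $\theta$ is small in terms of $\Delta$.

The gate divides a finger into a *lower part*, the gate itself, and an *upper part* which contains the box. The top face of the gate is said to *belong* to the host. For a finger of $G_b$, the bottom face belongs to $b$. The *plate* of such a face is the concentric square with twice its side. We define two occupied sets.

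- $O_b\subset Q_b$ is the image of the collar of $G_b$, of the lower parts of its fingers, and of the upper parts of the fingers hosted by $b$.
- $O\subset P$ consists of $A(t')$, the lower parts of the new fingers, and all the gates.

*Step 3. Slits.* We claim that if $\delta/\theta$ is smaller than an absolute constant, then there are pairwise disjoint PL discs $D_b\subset X$ with the following properties.

- The mapping $g$ is injective on $D_b$, and $g(D_b)\subset\mathrm{int}Q_b$.
- The disc $D_b$ contains the plates of $b$.
- The disc $D_b$ meets $O\cup g^{-1}(O_b)$ only in the faces that belong to $b$.

It suffices to join any two plates of $b$ by a polygonal path in $X$ with image in $\mathrm{int}Q_b$. Apart from its end points, the path must avoid $O$ and all plates, and its image must avoid $O_b$ and the images of the plates of $b$. Indeed, we then link the plates of $b$ in a chain. By general position in dimension three, all the paths can be made disjoint, with $g$ injective on the chain of each $b$. Widening the paths to narrow bands gives the discs. The paths are built in four stages.

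(i) From the edge of a plate, move along the second local axis to $x_2=1/16$. Then move along the third axis to the top of the frame. This *exit* moves away from its own tube and stays at least $1/32$ unit from the rest of $O_b$. For a new finger it also stays that far from $A(t')$ and from the other lower parts. The image of its end lies in $Q_b':=z_b+(1-3\varepsilon/2)r_bQ$. For a new finger the end has depth at least $3t'/2$.

(ii) Join the ends of the exits by paths with image in $Q_b'$. For the cell of $W$, use straight segments in $1.4W$. For the cell of a site, join each end to the point of the collar at depth $t/2$ under that site, as follows. The exit of a hosted finger ends in the collar; go straight to the surface of depth $t/2$ and continue along that surface. The exit of a finger of $G_b$ ends in a box of the site. Inside that box, keep a distance $t/16$ from its boundary, except for a last straight segment to the tube. Then follow the axis of the tube into the collar.

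(iii) Whenever the image of a path from (ii) enters the frame of a finger hosted by $b$, reroute the path along the surface of that frame. These frames are small and disjoint and lie well inside $Q_b'$. For the cell of a site they have depth at most $t/32$, so they are not met while the path is in or near a tube. The whole frame therefore lifts to $X$ around the path, with one exception. This is the frame of a new finger, met while the path is in the collar. In that case use only the part of its surface with depth at least $3t'/2$, which is connected.

(iv) Consider the paths outside their initial and final segments, which lie in the $\theta$-cubes of their own gates. There they keep a distance $c\theta\varepsilon r_b$ from $O_b$ in the image, and from $A(t')$ and the lower parts of the new fingers in $X$. Here $c>0$ is absolute. Each gate lies, with its plates, in the concentric cube of radius $3\delta$ units. These cubes are disjoint, and any one that the path meets has unit at most an absolute multiple of $\varepsilon r_b$. Reroute the path along the surface of each such cube, other than the two in which it starts and ends. If $\delta/\theta$ is small, this uses less than half of the clearance.

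This proves the claim and fixes $\delta$.

*Step 4. Sewing.* Let $S_b$ be the 3-sphere obtained by gluing two copies $Q_b^+$ and $Q_b^-$ of $Q_b$ along their boundaries. Cut $X$ along $D_b$ and cut $Q_b^+$ along $g(D_b)$. Glue each side of one cut to the opposite side of the other. Do this for all $b$, and call the result $G^\#$.

The mapping $g$ and the inclusions of the $Q_b^\pm$ define a mapping $g^\#:G^\#\to R^3$. It is a twofold branched covering near each curve $\partial D_b$. At all other interior points, except on the fold of $G$ and on the folds $\partial Q_b^\pm$, it is a local homeomorphism. So $g^\#$ is open away from the folds.

The space $G^\#$ contains a copy of each $G_b$. Its core is $Q_b^-$. Its collar and the lower parts of its fingers lie in $Q_b^+$. Each finger crosses the slit $D_b$ into its gate in $X$. It then crosses the slit of its host $b'$ into its upper part in $Q_{b'}^+$.

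In the same way $G^\#$ contains a copy of $G(t')$. Its core, collar, lower parts, and gates lie in $G$, and its upper parts lie in the hosts. By Steps 2 and 3 all these copies are embedded and pairwise disjoint. On each of them $g^\#$ is the prescribed mapping.

Take disjoint regular neighborhoods $V_b\subset X$ of the discs $D_b$, missing $A(t')$ and the roots of the new fingers. The sphere $S_b$ cut along a disc is a ball, and $V_b$ cut along $D_b$ is a ball with an open ball removed. Sewing them together therefore gives a ball with boundary $\partial V_b$. By Proposition 2.4(i) we can identify this ball with $V_b$, fixing $\partial V_b$. Thus $G^\#$ is identified with $G$.

Each embedded new finger is now a ball that stands on its foot and contains its root. Take disjoint regular neighborhoods of these balls in the closure of $P\setminus A(t')$, missing all the $G_b$. By Proposition 2.4(iii) we can change the identification inside these neighborhoods so that each new finger is embedded by $\pi$.

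Transport everything to $K_j$ by $\varphi_j$. We obtain a mapping $\tilde v:K_j\to R^3$ with $\tilde v=u_j$ on $\partial K_j$ and $\tilde v=u_{j+1}$ on $K_{j+1}$. We also obtain PL embeddings

$$h_b:K_0\to Y:=\mathrm{int}K_j\setminus K_{j+1},\qquad \tilde v\circ h_b=z_b+r_bu_0,$$

with disjoint images. They preserve orientation, because $\varphi_0$ and $\varphi_j$ both reverse it off the core.

*Step 5. Restoring the shape of the blocks.* We first reserve for each $b$ a dyadic cube in $Y$ with side between $8r_b$ and $16r_b$. These cubes will have disjoint interiors, and $a_b$ will be the center of the cube reserved for $b$. Let $M$ be a large number. Call $b$ *small* if $r_b\le\delta t/(20M)$, and *large* otherwise.

There are finitely many large bubbles. Divide $\partial Q$ into squares of side $s=\Lambda t/4$, and assign each large $b$ to a square nearest to $z_b$. The Whitney cubes have disjoint interiors, and each site accounts for a part of $P$ with volume comparable to $t^3$. So the reserved cubes assigned to one square need a total volume of at most $CJs^2t$, with $C$ absolute. We fix $\Lambda\ge4CJ$, so that this volume is at most $s^3$. By (3.1), the cube of side $s$ that lies over the square, between the heights $s$ and $2s$ outside $Q$, is contained in $Y$. The reserved cubes can be packed into it in order of decreasing size.

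A small bubble belongs to the cell of a Whitney cube. Follow the segment from the center of this cube to the center of the dyadic cube of side $\delta t$ that contains it. The distance to $\partial G$ grows at least linearly along the segment. Let $W(b)$ be the first Whitney cube on it with side at least $Mr_b$. Its side is less than $2Mr_b$, and it is reached within a distance $O(Mr_b)$.

Consider the bubbles with $W(b)=W$. Their radii are about $\ell(W)/M$. They lie within $O(\ell(W))$ of $W$ and within $O(\ell(W)/M)$ of the surface $\partial G$. So there are $O(M^2)$ of them, and their reserved cubes need a volume $O(\ell(W)^3/M)$. The set $\varphi_j(W)$ contains a dyadic cube whose side is at least a fixed multiple of $\ell(W)$. None of these constants depends on $M$ or $j$. For large $M$ we can therefore reserve the cubes inside $\varphi_j(W)$. Since $W$ is within $\delta t$ of $\partial G$, they miss the cubes reserved for the large bubbles.

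In both cases the reserved cube is within a bounded graph distance of the cell of $b$. Put $k_b(x):=a_b+r_bx$ for $x\in K_0$. We now apply Proposition 2.4(ii) three times.

- In disjoint regular neighborhoods of the balls $h_b(K_0)$, a homeomorphism $H_1$ shrinks each of them to a tiny ball.
- In the reserved cubes, a homeomorphism $H_2$ shrinks each $k_b(K_0)$ to a tiny ball. We choose the tiny balls of both families pairwise disjoint.
- Join the two tiny balls of each $b$ by an arc in $Y$, within a bounded graph distance. Take these arcs disjoint and avoiding the other tiny balls. In disjoint regular neighborhoods of the resulting dumbbells, a homeomorphism $H_3$ satisfies $H_3H_1h_b=H_2k_b$.

Then $H:=H_2^{-1}H_3H_1$ fixes $K_{j+1}$ and satisfies $Hh_b=k_b$. Put $v_j:=\tilde v\circ H^{-1}$.

*Step 6. Verification.* Near $\partial K_j$, all our changes move points and values by at most a constant times the distance to $\partial K_j$. Hence $v_j$ is continuous up to the boundary, and (a) holds. Property (b) follows from Step 4 and the convention on choices.

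For (c), note that $g(G)\subset(1+7t)Q$. The cube $z_b+(1+10\varepsilon)r_bQ$ lies either in $g(1.4W)$ or within $5t$ of a site.

For (d), apply (3.2) to $p=\varphi_j^{-1}(x)$.

For (e), lift $y$ to $X$ and take a bubble $b'$ of a cell that serves the lift. By (3.2), $Q_{b'}$ contains a ball about $y$ whose radius is an absolute multiple of $r_b$. For small $\varepsilon$ this radius exceeds $40\varepsilon r_b$. In (d) and (e), the bounds on the positions of $K^b$ and $K^{b'}$ come from Step 5.

It remains to treat $j=*$. Take $G=P=Q$, $g=\mathrm{id}$, $t=1$, and $\varphi_*(x)=-\Lambda_*x$. There is no fold, there are no sites, and there are no new fingers. Steps 1–4 apply with the same parameters. In Step 5 take $\Lambda_*$ to be a power of $2$ so large that the $J$ cubes reserved for the cell of $W$ fit inside $\varphi_*(W)$. □

*Remark.* The argument is not circular because $\Delta$, and hence the number $J$ of bubbles in a cell, does not depend on how fine the fingers are. Dimension three is used in Steps 3 and 5, where arcs must avoid one another.

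## 4. Metric regularity without isolated solutions.

We first iterate the substitution rule in $R^3$.

THEOREM 4.1. *There is a Lipschitz mapping $F_0:R^3\to R^3$ which equals the identity outside $Q$ and satisfies* (2.1) *for some $c>0$. Moreover, for every $k$ there are $k$ disjoint cubes that $F_0$ maps onto one and the same cube by orientation reversing affine bijections.*

*Proof.* Let $w_0(x):=-x/\Lambda_*$ on $R^3$, and call $K_*$ the *piece* of stage $0$. Suppose that $w_l$ has been defined, with disjoint pieces of the form $a+rK_j$ on which

$$w_l(a+rx)=z+ru_j(x).$$

Define $w_{l+1}$ by replacing $u_j$ with $v_j$ on each piece. The pieces of stage $l+1$ are the corresponding copies of the sets $K^b$ and $K_{j+1}$.

Applying Lemma 2.3 to one piece at a time, we see that every $w_l$ is $L$-Lipschitz. Let $l\ge1$. On a piece of stage $l$ we have $rt_j\le(5\varepsilon)^l$. The mappings $w_l$ and $w_{l+1}$ agree on the core and on the boundary of the piece. By (3.1), every other point of the piece is within $O(rt_j)$ of its boundary. Hence $w_l$ converges uniformly to an $L$-Lipschitz mapping $w$.

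The following three facts are consequences of the construction.

- We have $w=w_l$ outside the interiors of the pieces of stage $l$.
- No core is ever changed. In particular, $w$ translates the core of each copy of $K^b$ onto the corresponding copy of $Q_b$.
- By (c) and induction on the number of further stages, $w(a+rK_j)\subset z+r(1+10t_j)Q$ for every piece with $j\ne*$.

We show that $w$ is steep at every point $x$, with a constant that does not depend on $x$. This is clear outside $K_*$. Steepness is unchanged when source and target are rescaled by the same factor, so we may work in the coordinates of any piece. Fix a unit vector $\eta$.

*Case 1. The point $x$ lies in infinitely many copies of $K_0$.* Let $K^b$ be one of them, and let $y\in\partial Q_b$ maximize $\langle\eta,\cdot\rangle$ over $Q_b$. Since $w(x)\in z_b+(1+10\varepsilon)r_bQ$, we have $\langle\eta,w(x)-y\rangle\le18\varepsilon r_b$. By (e), there is a point $x'$ in the core of $K^{b'}$ with $w(x')=y+40\varepsilon r_b\eta$. Thus

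$$\langle\eta,w(x')-w(x)\rangle\ge22\varepsilon r_b,\qquad|x'-x|\le(L+4)r_b .$$

The sizes of these copies tend to zero. So $w$ is $22\varepsilon/(L+4)$-steep at $x$.

*Case 2. The point $x$ lies in pieces of all stages, but in only finitely many copies of $K_0$.* In the coordinates of the last such copy, $x\in\bigcap_jK_j=Q$. If $x\in\mathrm{int}Q$, then $w$ is a translation near $x$.

Let $x\in\partial Q$ and $\rho_j:=d(x,\partial K_j)$, so that $\rho_j\to0$. By (d), for each $j$ some core contained in $B(x,L\rho_j)$ is mapped onto a set containing $B(w(x),\rho_j/L)$. Hence $w$ is $L^{-2}$-steep at $x$.

*Case 3. There is a last stage $l$ at which $x$ lies in a piece $K$.* If $x\in\mathrm{int}K$, then $w=w_{l+1}$ near $x$, by (a). By (b) and (2.2), $w$ is $L^{-1}$-steep at $x$.

Let $x\in\partial K$. If $l\ge1$, then $x$ is interior to a piece of stage $l-1$ and lies on no fold. So $w_l$ is PL and open near $x$, and this is also true for $l=0$. By (2.2) there are points $x_\tau$ with

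$$w_l(x_\tau)=w(x)+\tau\eta,\qquad|x_\tau-x|\le L\tau ,$$

where we assume, as we may, that $L\ge\Lambda_*$. For small $\tau$ the point $x_\tau$ lies in no other piece of stage $l$. If $x_\tau\notin\mathrm{int}K$, then $w(x_\tau)=w_l(x_\tau)$. Otherwise (d) provides a point $x_\tau'$ in a core with

$$w(x_\tau')=w_l(x_\tau),\qquad|x_\tau'-x_\tau|\le L|x_\tau-x| .$$

In either case $w$ is $(L+L^2)^{-1}$-steep at $x$.

By Proposition 2.2, $w$ satisfies (2.1). Put $F_0(y):=w(-\Lambda_*y)$.

Finally take a point $x$ on the fold of some copy of $K_0$. Applying (d) for $j=0,\dots,k-1$ gives $k$ disjoint cores. The mapping $w$ translates each of them onto a neighborhood of $w(x)$. Restricting to a small cube about $w(x)$ proves the last assertion. □

The proof already shows that $x$ is not isolated in $w^{-1}(w(x))$. The last assertion of Theorem 4.1 gives much more.

THEOREM 4.2. *Let $m\ge3$ and $s<m$, and let $I=[-1,1]^m$. There are a Lipschitz mapping $F:R^m\to R^m$, equal to the identity outside $I$, and a constant $c>0$ with the following properties.*

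(i) *For all $y,q$ we have $d(y,F^{-1}(q))\le c^{-1}|F(y)-q|$.*

(ii) *For all $y,\eta$ and all $\xi\in\partial\langle F,\eta\rangle(y)$ we have $|\xi|\ge c|\eta|$.*

(iii) *The set $F^{-1}(0)$ contains a Cantor set $Z$ of Hausdorff dimension greater than $s$.*

(iv) *Every neighborhood of a point of $Z$ contains an open set on which $\det\nabla F=1$ and an open set on which $\det\nabla F=-1$.*

*Proof.* We first pass to dimension $m$. For $p\in R^{m-3}$ let $\chi(p):=\min\{1,\max\{0,2-\|p\|\}\}$. Define

$$F_1(y,p):=\big(\chi(p)F_0(y/\chi(p)),\ p\big),$$

with $F_1(y,p):=(y,p)$ where $\chi(p)=0$. Since $F_0-\mathrm{id}$ is Lipschitz and has compact support, the same is true of $F_1-\mathrm{id}$.

For each fixed $p$, the first component of $F_1$ satisfies (2.1) in $y$, with a constant independent of $p$. To reach a given value of $F_1$ we first adjust $p$ and then $y$. Hence $F_1$ satisfies (2.1) with some constant. For $\|p\|\le1$ we have $F_1=F_0\times\mathrm{id}$. After rescaling, $F_1$ is the identity outside a compact subset of $\mathrm{int}I$, and it maps that subset into $\mathrm{int}I$.

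Choose an integer $k\ge2$ with $m\log k/\log(k+1)>s$, and let $\rho:=1/(k+1)$. Take $k$ disjoint closed intervals of length $2\rho$ in $(-1,1)$. Their products are $k^m$ disjoint cubes $a_i+\rho I$. Let $U$ be the reflection in a coordinate hyperplane.

By Theorem 4.1 there are orientation preserving affine embeddings $\iota,\iota_1,\dots,\iota_{k^m}:I\to\mathrm{int}I$ such that the $\iota_i(I)$ are disjoint and $F_1\circ\iota_i=\iota\circ U$. By Proposition 2.4(ii) there are PL homeomorphisms $\alpha,\beta$ with compact support in $\mathrm{int}I$ such that

$$\alpha(a_i+\rho x)=\iota_i(x),\qquad\beta(\iota(x))=\rho x\qquad\forall x\in I .$$

Then $F_2:=\beta\circ F_1\circ\alpha$ is Lipschitz, satisfies (2.1), and is the identity near $\partial I$ and outside $I$. Moreover

$$F_2(a_i+\rho x)=\rho Ux\qquad\forall x\in I .$$

Put $F^{(1)}:=F_2$. Let $F^{(l+1)}$ equal $F_2$ outside the cubes $a_i+\rho I$, and set

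$$F^{(l+1)}(a_i+\rho x):=\rho UF^{(l)}(x)\qquad\forall x\in I .$$

Each $F^{(l)}$ is the identity near $\partial I$. So near every point, $F^{(l)}$ agrees with a rescaled and possibly reflected copy of $F_2$. The $F^{(l)}$ therefore have a common Lipschitz constant and a common steepness constant. They converge uniformly to a Lipschitz mapping $F$.

Let $Z$ be the attractor of the mappings $x\mapsto a_i+\rho x$. It has dimension $m\log k/\log(k+1)$ [7], and $F=0$ on $Z$. Near a point outside $Z$, the mapping $F$ agrees with some $F^{(l)}$. For $y\in Z$, the boundary of the cube of level $l$ that contains $y$ is mapped onto $\rho^l\partial I$. Hence $F$ is $(2\sqrt m)^{-1}$-steep at $y$.

Proposition 2.2 now gives (i) and (ii). Near the boundary of a cube of level $l$ we have $\nabla F=U^l$, which gives (iv). □

*Remark.* For $m\le2$, a Lipschitz mapping with property (i) has finite fibers [1, 8]. For any $m$, its fibers have dimension less than $m$. Indeed, let $F$ be $L$-Lipschitz and satisfy (i). Every ball $B(y,r)$ contains a point $y'$ with $|y'-y|\le r/2$ and $|F(y')|\ge cr/2$. Hence it contains a ball of radius $cr/(4L)$ without zeros. So for some integer $k$, every cube has one of its $k^m$ congruent subcubes free of zeros. The dimension of $F^{-1}(0)$ is then at most $\log(k^m-1)/\log k<m$. Thus the restrictions on $m$ and $s$ in Theorem 4.2 are both necessary.

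## 5. Applications to optimization problems with variational inequality constraints.

We return to (OPVIC), with $x$ suppressed, so that the feasible set is $\Sigma(0)$. The Kuhn–Tucker type condition of [18] for a $C^1$ objective $f$ at $y\in\Sigma(0)$ is

$$0\in\nabla f(y)+\partial\langle F,\eta\rangle(y)+D^*N_\Omega(y,-F(y))(\eta)\quad\text{for some }\eta. \tag{5.1}$$

The next theorem applies in particular to equations ($\Omega=R^m$) and to complementarity constraints ($\Omega=R^m_+$).

THEOREM 5.1. *Let $m\ge3$ and $s<m$, and let $\Omega\subset R^m$ be a closed convex set with nonempty interior. There is a Lipschitz mapping $F:R^m\to R^m$ for which the following hold.*

(a) (NNAMCQ) *is satisfied at every point of the graph of $\Sigma$.*

(b) *The feasible set $\Sigma(0)$ is compact and contains a Cantor set $Z$ of Hausdorff dimension greater than $s$.*

(c) *For no $\bar y\in Z$ does $\Sigma$ have a continuous selection near $q=0$ with value $\bar y$ at $0$.*

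(d) *Every feasible point satisfies* (5.1) *for every $C^1$ objective. For $f(y)=y_1$, the feasible points that are not local minimizers form a set of dimension greater than $s$.*

*Proof.* Choose a cube $y_0+\tau I\subset\mathrm{int}\Omega$. Let $\tilde F$ be the mapping of Theorem 4.2, and put $F(y):=\tau\tilde F((y-y_0)/\tau)$. Let $Z$ be the correspondingly rescaled Cantor set.

At interior points of $\Omega$, (a) follows from Theorem 4.2(ii). Near a boundary point we have $F(y)=y-y_0$, so an abnormal multiplier would satisfy $-\eta\in D^*N_\Omega(y,q-F(y))(\eta)$. Since $N_\Omega$ is maximal monotone, every element $\xi$ of this set satisfies $\langle\xi,\eta\rangle\ge0$ [13, Theorem 2.1]. Hence $\eta=0$.

Outside the cube, $y\in\Sigma(0)$ would mean that $y$ is the projection of $y_0$ onto $\Omega$, which is impossible. So $\Sigma(0)=y_0+\tau\tilde F^{-1}(0)$, and (b) follows.

A selection as in (c) would be a continuous right inverse of $F$ near $0$, and hence injective. By invariance of domain its image would contain a neighborhood of $\bar y$. Then $F$ would be injective near $\bar y$, which contradicts (b).

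For (d), let $y\in\Sigma(0)$. By Rademacher's theorem there are points of differentiability $y_k\to y$ such that $\nabla F(y_k)$ converges to a matrix $A$. Then $A^\top\eta\in\partial\langle F,\eta\rangle(y)$ for every $\eta$, and $A$ is nonsingular by Theorem 4.2(ii). So (5.1) holds with $\eta=-A^{-\top}\nabla f(y)$.

Finally, $Z$ is a product of $m$ self-similar Cantor sets on the line. All but countably many points of the first factor are limits of points of that factor from the left. Hence $f(y)=y_1$ has no local minimum on $Z$ outside countably many slices $\{y_1=\text{const}\}$. Each slice has smaller dimension than $Z$. □

In summary, let $F:R^m\to R^m$ satisfy (NNAMCQ) with $\Omega=R^m$ at one of its zeros. The zeros nearby then behave as follows:

$$\begin{array}{lcl}
F\text{ is }C^1&\Longrightarrow&\text{there is one, and it is stable},\\[2pt]
F\text{ is Lipschitz and directionally differentiable}&\Longrightarrow&\text{they are isolated [5]},\\[2pt]
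F\text{ is Lipschitz and }m\ge3&:&\text{their dimension can exceed any }s<m.
\end{array}$$

*Remark.* When feasible points are isolated, each of them is a local minimizer, and it is right that (5.1) should hold at all of them. Theorem 5.1(d) shows that for Lipschitz data, (5.1) can hold at all points of a large feasible set and so exclude nothing. The mapping constructed here is not a gradient. Our results therefore do not decide whether (NNAMCQ) isolates the solutions when $F$ is a gradient, or when $F$ is smooth and $\Omega$ is an arbitrary convex set.
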